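# On the minimax coverage error of regular confidence intervals in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coverage errors in nonparametric regression have been calculated for one method after another. We determine how small they can be made by any *regular* interval, meaning one whose endpoints agree to first order with those of the normal approximation. The mean has Hölder smoothness $s$ in $d$ dimensions, and the design is evenly spread. The errors are independent, with variances bounded below and sufficiently many bounded moments. The bandwidth $h$ and $(nh^d)^{-1}$ are polynomially small. When the target is the expected value of the estimator, the minimax coverage error of two-sided intervals is of exact order $n^{-2s/d}$, even if every error has its own distribution. One-sided intervals have the same rate if the variance function is Hölder continuous, and the rate $n^{-2s/d}+n^{-s/d}(nh^d)^{-1/2}$ if it is unrestricted. When the target is the regression mean and the estimator is an undersmoothed local polynomial of sufficient degree, we find both the minimax rates and their constants. The optimal intervals are randomized; under a uniform Cramér condition the randomization can be drawn from the data.

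*Key words and phrases.* Bias correction, confidence interval, coverage error, heteroscedasticity, minimax rate, nonparametric regression, undersmoothing.

## 1. Introduction

Confidence intervals which agree to first order are usually ranked by their coverage errors. Hall [6] showed that, in kernel regression with independent and identically distributed errors, the percentile-$t$ bootstrap covers the expected value of the estimator with error $O(n^{-1})$. This is so although only about $nh$ observations enter the estimator, and he traced it to the $\sqrt n$-consistency of the variance estimate. He also remarked that such rates are lost when the error structure has no parametric model. Two questions follow. Is $n^{-1}$ the best that can be done? And is the loss under heteroscedasticity a feature of the problem, or only of the method?

Later work has extended the list of methods whose errors are known. Neumann [11, 12] treated heteroscedastic errors and the wild bootstrap, Chen and Qin [3] treated empirical likelihood, and Calonico, Cattaneo and Farrell [1] treated robust bias correction. The study of worst-case coverage error goes back to Hall and Jing [7], for a mean. The closest work to ours is that of Calonico, Cattaneo and Farrell [2]. For a univariate random design and a mean of smoothness $s$, they proved that the best worst-case rate in a class of Wald intervals is $n^{-s/(s+1)}$. That lower bound does not cover bootstrap calibration, its iterates or other corrections.

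We shall allow every interval, randomized or not, whose endpoints differ from those of the normal approximation by a vanishing fraction of the standard deviation. We call such intervals regular. Some restriction is necessary, since one can obtain exact coverage by choosing at random between the line and the empty set.

As in [6], we divide the problem into inference for the expected value of the estimator and the treatment of bias. Suppose that the design is a grid in $d$ dimensions and the mean has Hölder smoothness $s$. Let the errors be independent, with variances bounded below and enough bounded moments, and let $h$ and $(nh^d)^{-1}$ be polynomially small. The minimax coverage errors of regular intervals are then as follows.

(i) For the expected value of the estimator, the two-sided rate is $n^{-2s/d}$, whether the errors have one distribution or $n$ different ones.

(ii) The one-sided rate is also $n^{-2s/d}$ if the errors are identically distributed, or merely have a Hölder continuous variance function. Without a continuity assumption it is $n^{-2s/d}+n^{-s/d}(nh^d)^{-1/2}$.

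(iii) Suppose that the estimator reproduces polynomials of degree less than $s$ and that $nh^{2s+d}\to0$. For the regression mean, the one- and two-sided rates are $(nh^{2s+d})^{1/2}$ and $nh^{2s+d}$. The constants are explicit, and are the same in all three error models.

Take, for example, $d=1$, $s=2$ and $h\asymp n^{-1/5}$. In the setting of [6] the optimal error is $n^{-4}$ rather than $n^{-1}$. Under arbitrary heteroscedasticity it is still $n^{-4}$ for two-sided intervals, and it is $n^{-12/5}$ for one-sided intervals. Thus a $\sqrt n$-consistent variance estimate is not needed. Heteroscedasticity does have an unavoidable cost, but among the cases above it arises only for one-sided intervals and variances with no assumed continuity.

Several of our ingredients have antecedents. In identically distributed samples, high orders of accuracy can be reached by inverting Edgeworth expansions (Hall [5]) or by iterating the bootstrap (Hall and Martin [8]). Randomization as a substitute for Cramér's condition appears in Lahiri [10]. Kline, Saggio and Sølvsten [9] use products of residuals from disjoint subsamples to estimate individual variances. The confounding of a rough mean with noise underlies the lower bounds for variance estimation of Wang, Brown, Cai and Levine [13], and we borrow that idea for the lower bound in (i). Our main new tools are a correction of arbitrarily high order whose first-order sensitivity to the unknown mean reduces to a single term, and an argument showing that this term cannot be avoided. The intervals serve to establish what is attainable. They require many moments, and we make no claim about their behaviour in small samples.

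Section 2 states the results for the expected value of the estimator and explains them. Section 3 deals with bias. Section 4 constructs the intervals and expands their coverage probabilities, and Section 5 contains the proofs.

## 2. Main ideas

The model is
$$Y_i=g(x_i)+e_i,\qquad 1\le i\le n,$$
with design points $x_i\in[0,1]^d$. Fix an interior point $x$, and let $\hat g=\sum l_iY_i$ be a linear estimator of $g(x)$ with bandwidth $h$. Put $m=nh^d$. Write $s=s_0+s_1$, where $s_0\ge0$ is an integer and $0<s_1\le1$. We assume the following, for fixed positive $\varepsilon,C_0,M,q,B$.

(a) We have $h\le n^{-\varepsilon}$. For some $a=a_n$ with $n^{-1/d}\le a\le n^{-\varepsilon}h$, each half-open, axis-parallel cube of side $a$ in $[0,1]^d$ contains between $C_0^{-1}na^d$ and $C_0na^d$ design points.

(b) The weights satisfy $\sum l_i=1$ and $|l_i|\le C_0/m$, and $l_i=0$ when $|x_i-x|>h$.

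(c) The function $g$ lies in the class $\mathcal G$ of $s_0$ times differentiable functions on $\mathbb R^d$ such that $|\partial^\nu g(y)-\partial^\nu g(y')|\le M|y-y'|^{s_1}$ whenever $|\nu|=s_0$.

(d) The errors are independent, with $Ee_i=0$, $\sigma_i^2=Ee_i^2\ge1$ and $E|e_i|^q\le B$.

Here $q$ is sufficiently large, depending on $d,s,\varepsilon$, and $B$ is sufficiently large, depending on $q$. Taking the lower bound for the variances to be $1$ only fixes the units. Given (a), the usual kernel and local polynomial estimators with compactly supported kernels satisfy (b).

We consider three nested models. The largest, $\mathcal P_3$, consists of all distributions satisfying (c) and (d). In $\mathcal P_2$ we require in addition that $|\sigma_i^2-\sigma_j^2|\le B|x_i-x_j|^\varepsilon$, leaving the error distributions otherwise unrelated. In $\mathcal P_1$ the errors are identically distributed.

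Define
$$\beta^2=\sum l_i^2,\qquad w_i=l_i/\beta,\qquad S=\sum w_ie_i,\qquad \tau=\sum w_i^2\sigma_i^2 .$$
Then $\hat g-E\hat g=\beta S$ and $\operatorname{var}S=\tau\in[1,B]$. By (a) and (b), only $O(m)$ weights are nonzero, $\beta\asymp m^{-1/2}$ and $\max|w_i|=O(m^{-1/2})$.

Fix a level $\alpha\in(\frac12,1)$. Let $\Phi$ and $\phi$ be the standard normal distribution and density functions. We write one- and two-sided intervals as
$$(\hat g-\beta\hat c,\ \infty)\qquad\text{and}\qquad(\hat g-\beta\hat c,\ \hat g-\beta\hat c_-),$$
where $\hat c$ and $\hat c_-$ are any functions of the data and of independent random numbers. Put $z=\Phi^{-1}(\alpha)$ in the first case and $z=\Phi^{-1}\{(1+\alpha)/2\}$ in the second. A sequence of intervals is *regular* in $\mathcal P$ if $\hat c/\tau^{1/2}\to z$, and in the two-sided case $\hat c_-/\tau^{1/2}\to-z$, in probability and uniformly over $\mathcal P$. Its coverage error for a target $\theta$ is
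$$\mathcal E_n=\sup_{P\in\mathcal P}\big|P(\text{the interval contains }\theta)-\alpha\big|.$$
We call $r_n$ the *minimax rate* if some regular sequence has $\mathcal E_n=O(r_n)$, and there is a $c_*>0$ such that every regular sequence has $\liminf\mathcal E_n/r_n\ge c_*$.

**Theorem 2.1.** *Assume* (a)–(d). *Suppose also that $a\le C_0n^{-1/d}$ and that $|x_i-x_j|\ge C_0^{-1}n^{-1/d}$ for $i\ne j$, as is true of a grid. Then the minimax rates for $\theta=E\hat g$ are as follows.*

| | $\mathcal P_1$ and $\mathcal P_2$ | $\mathcal P_3$ |
|---|---|---|
| Two-sided | $n^{-2s/d}$ | $n^{-2s/d}$ |
| One-sided | $n^{-2s/d}$ | $n^{-2s/d}+n^{-s/d}(nh^d)^{-1/2}$ |

In particular, a regular two-sided interval can have error $O(n^{-1})$ if and only if $s\ge d/2$, in each of the three models.

Here is an informal account of the rates. On a block containing a bounded number of neighbouring design points, $g$ is a polynomial plus a remainder $\delta_i$ of size $\eta=n^{-s/d}$. The polynomial can be eliminated by differencing, but the remainder can be made to look like noise. Now
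$$E(\delta_i+e_i)^2=\sigma_i^2+\delta_i^2,\qquad E(\delta_i+e_i)^3=Ee_i^3+3\delta_i\sigma_i^2+\delta_i^3 .$$
The first identity leaves the variance uncertain by $\eta^2$. If $\sigma_i^2$ can oscillate in step with $\delta_i$, the second leaves the skewness uncertain by $\eta$. Skewness enters a one-sided coverage probability with a factor $m^{-1/2}$, and to that order it cancels from a two-sided one.

The harder matter is to show that nothing else contributes, although each error distribution is observed only once and its location is unknown. Let $V$ be an estimate of $\tau$. If $S$ were $N(0,V)$ given $V$, then $E\exp(tS+uV)$ would depend on $(t,u)$ only through
$$\lambda=u+\tfrac12t^2 ,$$
and the normal interval would be exact. We shall construct a polynomial $D(t,u)$, with statistics as coefficients, for which the expansion of $E\{D(t,u)\exp(tS+uV)\}$ has this property to any prescribed order when $\eta=0$. When $\eta>0$, the first-order change is $t\lambda$ times a function of $\lambda$. We then apply $D$, as a differential operator, to the distribution function of a slightly randomized critical point. The result is again a distribution function, and $\hat c$ is drawn from it.

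External random numbers are unnecessary if the models are restricted by the Cramér condition
$$\sup_i\sup_{|t|\ge1}|E\exp(\mathrm ite_i)|\le1-B^{-1}.\tag{2.1}$$
In that case Theorem 2.1 and Theorem 3.1 below hold with nonrandomized intervals. We prove this at the end of Section 5.

## 3. The effect of bias

Now take $\theta=g(x)$. Let $\Pi$ be the space of polynomials of degree at most $s_0$, and assume that
$$\sum l_ip(x_i)=p(x)\quad\text{for all }p\in\Pi,\tag{3.1}$$
as for a local polynomial estimator of degree at least $s_0$. The largest possible ratio of bias to standard deviation is
$$\Delta=\beta^{-1}\sup_{g\in\mathcal G}|E\hat g-g(x)| .$$

**Theorem 3.1.** *Assume* (a)–(d) *and* (3.1). *Then $\Delta\asymp(nh^{2s+d})^{1/2}$. Suppose that $\Delta\to0$, and let $\theta=g(x)$. In each of $\mathcal P_1,\mathcal P_2,\mathcal P_3$, every regular sequence of intervals satisfies*
$$\mathcal E_n\ge\{1+o(1)\}\,\phi(z)\Delta\quad\text{(one-sided)},\qquad \mathcal E_n\ge\{1+o(1)\}\,\tfrac12z\phi(z)\Delta^2\quad\text{(two-sided)},$$
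*and there are regular sequences for which equality holds.*

Thus the powers of $(nh^d)^{-1/2}$ which appear in the usual expansions play no part in the optimal error. For $d=1$ and $h\asymp n^{-1/(s+1)}$, the two-sided rate is the rate $n^{-s/(s+1)}$ of [2]. For smaller $h$ the Wald intervals deteriorate, because of a term of size $(nh)^{-1}$, whereas the optimal error continues to fall. At the cost of a longer interval, it can be made $O(n^{-2s+\epsilon})$ for any $\epsilon>0$, given enough moments.

The theorem applies conditionally to a random design whose density is bounded away from zero and infinity. If $n^{2\varepsilon-1/d}\le h\le n^{-\varepsilon}$, binomial tail bounds give (a) with $a=C(n^{-1}\log n)^{1/d}$, outside an event whose probability is less than any prescribed power of $n^{-1}$ when $C$ is large. Our upper bounds are uniform over designs and weights satisfying (a), (b) and (3.1), so their orders also hold unconditionally.

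The proof also bears on the choice between undersmoothing and explicit bias correction. When $nh^{2s+d}\to0$, the lower bounds of order $(nh^{2s+d})^{1/2}$ and $nh^{2s+d}$ do not require (3.1), and they use regularity only when $g\equiv0$ and the errors are standard normal. They therefore apply to a kernel of low order combined with any bias estimate, linear or not, which is $o_p(\beta)$ in that one case. No such correction can improve on the order achieved by undersmoothing at the same bandwidth.

## 4. Coverage expansions

We assume (a)–(d) and take $n$ to be large. The letter $C$ denotes constants which do not depend on $n$ or on the member of $\mathcal P_3$, and order symbols are uniform in the same sense. Put $\eta=a^s$. Choose $\kappa>0$, depending only on $d,s,\varepsilon$, and then an integer $R\ge4$, so that $\rho=n^{-\kappa}$ satisfies
$$\rho^{-3}\le\min(m^{1/6},\eta^{-1},h^{-\varepsilon}),\qquad n^2\rho^{R-2}\le n^{-2s/d}\le\eta^2 .\tag{4.1}$$
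It will suffice that $q\ge R^2$.

We begin by forming blocks. A finite set is unisolvent if each function on it is the restriction of exactly one member of $\Pi$. Fix $2R+2$ disjoint unisolvent sets in $(0,1)^d$. Tile a neighbourhood of $x$ with cubes of side $a$, called cells, and group the cells into cubical boxes of side $K_0a$. Unisolvence survives small perturbations. Hence, if the fixed integer $K_0$ is large, any set which meets every cell of a box contains $2R+2$ disjoint unisolvent sets whose Lagrange polynomials are bounded by $C$ on the box. We call these sets *bases*.

Deal the design points of each cell, as evenly as possible, into $\lceil C_0^{-1}na^d\rceil$ piles. Partition the points of each box into blocks, each made of one pile from every cell. Every block has bounded size and contains $2R+2$ disjoint bases. We use the $O(m)$ blocks whose boxes meet the ball of radius $h$ about $x$, and index them by $b$. On each block, Taylor's theorem gives
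$$g(x_i)=p(x_i)+\delta_i,\qquad p\in\Pi,\quad|\delta_i|\le C\eta .\tag{4.2}$$

Consider polynomials in the variables $y_i$, where $i$ ranges over one block. Call a polynomial *invariant* if it is unchanged when each $y_i$ is replaced by $y_i+p(x_i)$, for any $p\in\Pi$. It then takes the same value at $y_i=Y_i$ as at $y_i=\delta_i+e_i$. For a base $K$ and $i\notin K$, let $\hat e_{iK}$ be $y_i$ minus the value at $x_i$ of the interpolant of $(y_j)_{j\in K}$. This is an invariant linear form with bounded coefficients. For each $i$ choose distinct bases $K_i,K_i'$ not containing $i$, and put
$$X_b=\sum w_iy_i,\qquad V_b=\sum w_i^2\,\hat e_{iK_i}\hat e_{iK_i'},$$
the sums being over the block.

Let $\mathcal I_j$ be the linear span of the monomials in which at least $j$ variables have exponent exactly one. By independence, a monomial in $\mathcal I_2$ of degree at most $R$ has expectation $O(\eta^2)$ at $y_i=\delta_i+e_i$. Observe that $V_b-\sum w_i^2y_i^2$ and $X_b^2-\sum w_i^2y_i^2$ lie in $\mathcal I_2$.

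We say that $t^ju^k$ has *order* $j+2k$, and write $[P]_R$ for the terms of order at most $R$ in a power series $P(t,u)$. We also put
$$\|P\|_T=\sum|P_{jk}|\,T^{j+2k}\qquad\text{when }P=\sum P_{jk}t^ju^k .$$
The linear form $\ell_i=X_b-w_i\hat e_{iK_i}$ does not involve $y_i$. Define
$$\Theta_b=1+tX_b+\lambda\sum w_i^2y_i^2(1+t\ell_i).$$

**Lemma 4.1.** *There is a polynomial $D_b=1+\sum_{3\le j+2k\le R}D_{bjk}t^ju^k$ such that every coefficient of $[\Theta_b-e^{tX_b+uV_b}D_b]_R$ lies in $\mathcal I_2$. Each $D_{bjk}$ is an invariant polynomial of degree at most $j+2k$, with coefficients $O(m^{-(j+2k)/2})$.*

Evaluating at the data, we obtain the statistics
$$V=\sum_bV_b,\qquad D(t,u)=\Big[\prod_bD_b(t,u)\Big]_R .$$

Next we define the critical point. Let $Z$ be standard normal, let $L$ be an independent standard logistic variable, and put
$$F(y;v)=P(v^{1/2}Z+\rho L>y),\qquad v\ge0 .$$
Let $c(v)$ be a smooth function on $\mathbb R$ whose derivatives of each order are bounded uniformly in $n$. Fix a smooth $\psi_0\ge0$ with $\psi_0(v)=0$ for $v\le0$ and $\psi_0(v)=v$ for $v\ge\frac12$. Let $\psi(v)$ be either $0$ or $\rho\psi_0\{(W-v)/\rho\}$, where $W$ is a constant, and define
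$$f(y,v)=F\{y-c(v);\psi(v)\}.$$

Each derivative of the logistic density is bounded by a multiple of the density. Hence $|\partial_y^{j+1}F|\le C_j\rho^{-j}|\partial_yF|$. Also $\partial_vF=\frac12\partial_y^2F$, and $|\psi^{(k)}|\le C_k\rho^{1-k}$ for $k\ge1$. The chain rule now gives, for $j+k\ge1$,
$$|\partial_y^j\partial_v^kf|\le C_{jk}\,\rho^{1-j-2k}|\partial_yf|\le C_{jk}\,\rho^{-j-2k}.\tag{4.3}$$

Put
$$H(y)=\begin{cases}\{D(\partial_y,\partial_v)f\}(y,V),&\text{if }\|D-1\|_{1/\rho}\le\rho,\\ f(y,V),&\text{otherwise.}\end{cases}$$
By (4.3), $H(-\infty)=1$, $H(\infty)=0$ and
$$\tfrac12\le H'(y)/\partial_yf(y,V)\le\tfrac32 .\tag{4.4}$$
So $1-H$ is a continuous distribution function. We take $\hat c=H^{-1}(U)$, where $U$ is uniform on $(0,1)$ and independent of the data.

**Theorem 4.1.** *Assume* (a)–(d), *and suppose that either $\psi\equiv0$ or $W>\tau+\frac12\rho$. Put $J(y,v)=F\{y-c(v);\psi(v)+v\}$. Then, uniformly in $y$,*
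$$P(y+S<\hat c)=\big\{J+P_1(\partial_v)\partial_vJ+P_2(\partial_v)\partial_v\partial_yJ\big\}(y,\tau)+O(\eta^2).\tag{4.5}$$
*Here $P_1$ and $P_2$ are nonrandom polynomials of degree at most $R$, which do not depend on $c$, $\psi$ or $y$. Their coefficients are $O(m^{-1})$ and $O(\eta m^{-1/2})$, respectively.*

With $y=(E\hat g-\theta)/\beta$, the left-hand side of (4.5) is the probability that $(\hat g-\beta\hat c,\infty)$ contains $\theta$.

## 5. Proofs

We prove the results of Section 4 first, then the upper bounds in Theorems 2.1 and 3.1, and then the lower bounds.

For $p\in\Pi$ write $\partial_p=\sum p(x_i)\,\partial/\partial y_i$, the sum being over one block. For a linear form $\ell$ write $\ell(p)=\partial_p\ell$.

**Lemma 5.1.** *Let $Q$ have degree at most $R$, and suppose that $\partial_pQ\in\mathcal I_1$ for all $p\in\Pi$. Then $Q-Q'\in\mathcal I_2$ for some invariant $Q'$ of no larger degree. The coefficients of $Q'$ are bounded by $C$ times the largest absolute coefficient of $Q$.*

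**Proof.** Let $y^\nu$ be a monomial of degree at most $R$ with no exponent equal to one. It involves at most $R/2$ variables. Define
$$\langle y^\nu\rangle=\prod_i\prod_{k=1}^{\nu_i}\hat e_{iK_{ik}},$$
where the $K_{ik}$ are distinct bases avoiding those variables. This polynomial is invariant. Every term in its expansion other than $y^\nu$ contains a variable from some $K_{ik}$ exactly once, so $\langle y^\nu\rangle-y^\nu\in\mathcal I_1$. Subtracting multiples of such polynomials does not alter $\partial_pQ$. We may therefore assume that $Q\in\mathcal I_1$, so that
$$Q\equiv\sum_\nu y^\nu\ell_\nu\pmod{\mathcal I_2},$$
where no $\nu_i$ equals one and $\ell_\nu$ is a linear form in the variables absent from $y^\nu$.

Since $\partial_p\mathcal I_2\subseteq\mathcal I_1$ and $\ell_\nu\,\partial_py^\nu\in\mathcal I_1$, we have
$$\partial_pQ\equiv\sum_\nu y^\nu\ell_\nu(p)\pmod{\mathcal I_1}.$$
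The hypothesis forces $\ell_\nu(p)=0$, so each $\ell_\nu$ is invariant.

Fix $\nu$ and a base $K$ avoiding the variables of $y^\nu$. If $\ell_\nu=\sum a_jy_j$, then $\ell_\nu=\sum_{j\notin K}a_j\hat e_{jK}$. Indeed, the difference is an invariant linear form in the variables of $K$, and such a form vanishes. For each $j\notin K$ with $a_j\ne0$, construct $\langle y^\nu\rangle$ from bases which also avoid $K\cup\{j\}$. At most $R/2+2$ of the $2R+2$ bases are excluded, so this is possible. Then $\langle y^\nu\rangle\hat e_{jK}$ is invariant and is congruent to $y^\nu\hat e_{jK}$ modulo $\mathcal I_2$. Multiply by $a_j$ and sum over $j$ and $\nu$. The bounds on degree and coefficients follow from the construction, because blocks have bounded size. □

**Proof of Lemma 4.1.** Drop the subscript $b$. Since $\ell_i(p)=X(p)$, direct calculation gives
$$\{\partial_p-tX(p)\}\Theta=-t^2X(p)X+\lambda\sum w_i^2\{2p(x_i)y_i(1+t\ell_i)-t^2X(p)y_i^2\ell_i\}.\tag{5.1}$$
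All coefficients on the right lie in $\mathcal I_1$, because $\ell_i$ does not involve $y_i$. The same operator annihilates $e^{tX+uV}D$ whenever $D$ has invariant coefficients.

We argue by induction on the order. The series $\Theta-e^{tX+uV}$ has no terms of order $0$ or $1$. Its terms of order $2$ are
$$u\Big(\sum w_i^2y_i^2-V\Big)+\tfrac12t^2\Big(\sum w_i^2y_i^2-X^2\Big),$$
whose coefficients lie in $\mathcal I_2$.

Let $3\le N\le R$. Suppose that $D$, with terms of order less than $N$, has been chosen so that the coefficients $Q_{jk}$ of $\Theta-e^{tX+uV}D$ lie in $\mathcal I_2$ for $j+2k<N$. If $j+2k=N$, then (5.1) shows that
$$\partial_pQ_{jk}-X(p)Q_{j-1,k}\in\mathcal I_1,$$
where $Q_{-1,k}=0$. Hence $\partial_pQ_{jk}\in\mathcal I_1$. Moreover $Q_{jk}$ has degree at most $N$ and coefficients $O(m^{-N/2})$. Take $D_{jk}$ to be the polynomial $Q'_{jk}$ of Lemma 5.1. Adding these terms to $D$ replaces $Q_{jk}$ by $Q_{jk}-Q'_{jk}\in\mathcal I_2$ at order $N$, and changes nothing at lower orders. □

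**Proof of Theorem 4.1.** *Step 1: A single block.* Write $X_b(e)$ for $X_b$ evaluated at the errors. Let
$$M_b=\big[E\{e^{tX_b(e)+uV_b}D_b\}\big]_R,$$
the expectation being taken coefficient by coefficient. Put $\mu=X_b(\delta)=O(\eta m^{-1/2})$. At $y_i=\delta_i+e_i$ we have $X_b=X_b(e)+\mu$ and, by the independence of $y_i$ and $\ell_i$,
$$E\Theta_b=1+t\mu+\lambda\sum w_i^2(\sigma_i^2+\delta_i^2)\{1+t\mu-tw_i\hat e_{iK_i}(\delta)\}.$$
Multiply by $e^{-t\mu}$, and note that $e^{-t\mu}(1+t\mu)$ has no term linear in $\mu$. Lemma 4.1 then gives
$$M_b=1+\lambda\tau_b+t\lambda\gamma_b+\eta^2Q_b,\tag{5.2}$$
where
$$\tau_b=\sum w_i^2\sigma_i^2=O(m^{-1}),\qquad\gamma_b=-\sum w_i^3\sigma_i^2\,\hat e_{iK_i}(\delta)=O(\eta m^{-3/2}).$$
The polynomial $Q_b$ has terms only of orders $N=2,\dots,R$, with coefficients $O(m^{-N/2})$. Of course $\sum_b\tau_b=\tau$.

*Step 2: The size of $D$.* Put $T=\rho^{-3}$. The norms $\|\cdot\|_T$ are submultiplicative, and
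$$|P-[P]_R|\le\rho^{R+1}\|P\|_T\qquad\text{when }|t|\le\rho^{-2},\ |u|\le\rho^{-4}.\tag{5.3}$$
By (4.1), $(Tm^{-1/2})^N\le m^{-1}$ for $N\ge3$. Therefore $\|D_b\|_T\le1+Cm^{-1}(1+\sum|e_i|)^R$, the sum being over the block, and so $E\|D_b\|_T^R\le1+C/m$. The blocks are independent, and $D-1$ has no terms of order less than $3$. Hence
$$E\Big\|\prod_bD_b\Big\|_T^R\le C,\qquad E\|D-1\|_{1/\rho}^R\le C\rho^{6R}.\tag{5.4}$$
By (4.3) and (5.4), the second case in the definition of $H$ has a negligible effect:
$$P(y+S<\hat c)=EH(y+S)=E\big[\{D(\partial_y,\partial_v)f\}(y+S,V)\big]+O(\rho^R).\tag{5.5}$$

*Step 3: The Fourier transform.* Let $t,u$ be real, with $|t|\le\rho^{-2}$ and $|u|\le\rho^{-4}$. Expanding the exponential to degree $R$, and using moments up to order $3R+2$, we obtain
$$E\{D_b(\mathrm it,\mathrm iu)e^{\mathrm itX_b(e)+\mathrm iuV_b}\}=M_b(\mathrm it,\mathrm iu)+O\{(\rho^{-2}m^{-1/2})^{R+1}\}.$$
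The remainder is $O(\rho^{R+1}/m)$, by (4.1). Also
$$|1+(\mathrm iu-\tfrac12t^2)\tau_b|^2\le1+u^2\tau_b^2\le1+C/m,$$
so (4.1) and (5.2) give $|M_b(\mathrm it,\mathrm iu)|\le1+C/m$. Using (5.3) and (5.4) to undo the truncation in $D$, and then replacing one factor at a time, we find that
$$E\{D(\mathrm it,\mathrm iu)e^{\mathrm itS+\mathrm iuV}\}=\prod_bM_b(\mathrm it,\mathrm iu)+O(\rho^{R+1}).$$

Write $\prod M_b=e^{\lambda\tau}P_*$, where $P_*=\prod e^{-\lambda\tau_b}M_b$. By (5.2), the $b$th factor of $P_*$ is $1$ plus the three terms
$$e^{-\lambda\tau_b}(1+\lambda\tau_b)-1,\qquad t\lambda\gamma_be^{-\lambda\tau_b},\qquad\eta^2Q_be^{-\lambda\tau_b}.$$
Each has $\|\cdot\|_T$ norm $O(m^{-1})$, so $\|P_*\|_T\le C$. Their $\|\cdot\|_1$ norms are $O(m^{-2})$, $O(\eta m^{-3/2})$ and $O(\eta^2m^{-1})$, respectively.

On multiplying out, the products which contain a term of the third kind, or at least two of the second kind, have total $\|\cdot\|_1$ norm $O(\eta^2)$. Since $\lambda$ is homogeneous of order $2$, it follows that
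$$P_0:=[P_*]_R=1+\lambda P_1(\lambda)+t\lambda P_2(\lambda)+P_3(t,u),\tag{5.6}$$
where $P_1,P_2$ are as in the theorem and $\|P_3\|_1=O(\eta^2)$. Another application of (5.3) yields
$$E\{D(\mathrm it,\mathrm iu)e^{\mathrm itS+\mathrm iuV}\}=P_0(\mathrm it,\mathrm iu)\,e^{\mathrm iu\tau-t^2\tau/2}+O(\rho^{R+1}).\tag{5.7}$$

*Step 4: Inversion.* We claim that
$$E\big[\{D(\partial_y,\partial_v)f\}(y+S,V)\big]=E\big[\{P_0(\partial_y,\partial_v)f\}(y+\tau^{1/2}Z,\tau)\big]+O(n^2\rho^{R-2}).\tag{5.8}$$
Let $f_1$ be $f(y+\cdot,\cdot)$ multiplied by a smooth cutoff which equals $1$ on $[-n,n]^2$, vanishes outside $[-2n,2n]^2$ and has bounded derivatives. By Rosenthal's inequality, $S$ and $V$ have bounded moments of order $q/2$. Thus (4.3), (5.4) and the Cauchy–Schwarz inequality show that the cutoff changes each expectation in (5.8) by $O(n^{-q/4})=O(\rho^R)$.

By (4.3), the Fourier transform of $f_1$ satisfies
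$$|\tilde f_1(t,u)|\le C_kn^2(1+\rho|t|+\rho^2|u|)^{-k}\qquad\text{for every }k .$$
Express both expectations by Fourier inversion. On the range of Step 3, (5.7) bounds their difference by $C\rho^{R+1}\iint|\tilde f_1|\le Cn^2\rho^{R-2}$. Outside that range $\rho|t|+\rho^2|u|\ge\rho^{-1}$, while the two transforms compared in (5.7) are $O\{(1+|t|+|u|)^R\}$. This part of the integral is therefore smaller than any power of $\rho$. The claim follows.

Finally, put
$$G(y,v,\tau)=Ef(y+\tau^{1/2}Z,v)=F\{y-c(v);\psi(v)+\tau\}.$$
Then $\partial_\tau G=\frac12\partial_y^2G$ and $J(y,v)=G(y,v,v)$. Consequently
$$(\partial_v+\tfrac12\partial_y^2)^kG=\partial_v^kJ\qquad\text{at }v=\tau .$$
Near $v=\tau$, the function $\psi(v)$ is either $0$ or $W-v$. Since $\tau\ge1$, the derivatives of $G$ at $v=\tau$ are bounded uniformly in $\rho$ and $y$. So $P_3$ contributes $O(\eta^2)$. Now (4.5) follows from (4.1), (5.5), (5.6) and (5.8). □

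**Proof of the upper bounds in Theorems 2.1 and 3.1.** For $\frac12\le v\le B+1$, let $c_0(v)$ be the quantile of $v^{1/2}Z+\rho L$ at level $\alpha$ in the one-sided case, and at level $(1+\alpha)/2$ in the two-sided case. Extend it to $\mathbb R$ by composing the quantile with a fixed smooth map into $[\frac14,B+2]$ which has bounded derivatives and is the identity on $[\frac12,B+1]$. Then $c_0$ is bounded away from zero. By the implicit function theorem, its derivatives are bounded uniformly in $0\le\rho\le1$.

First take $c=c_0$ and $\psi\equiv0$. In the two-sided case construct $\hat c_-$ in the same way from $-c_0$, using the same $U$. We have $EV=\tau+O(\eta^2)$ and $\operatorname{var}V=O(m^{-1})$. With (4.4), this shows that the intervals are regular in $\mathcal P_3$. Put $y=(E\hat g-\theta)/\beta$.

In the one-sided case $J(0,v)=\alpha$ for all $v$ near $\tau$. Hence $\partial_v^kJ(y,\tau)=O(|y|)$ for $k\ge1$, and by Theorem 4.1 the coverage probability is
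$$J(y,\tau)+O(|y|m^{-1}+\eta m^{-1/2}+\eta^2).\tag{5.9}$$

In the two-sided case, (4.4) shows that $P(\hat c\le0)+P(\hat c_-\ge0)$ is exponentially small in $1/\rho$. We may therefore subtract the two versions of (4.5). This replaces $J$ by
$$J_2(y,v)=P\{|y+v^{1/2}Z+\rho L|<c_0(v)\},$$
which is even in $y$ and equals $\alpha$ at $y=0$. So $\partial_v^kJ_2=O(y^2)$ and $\partial_v^k\partial_yJ_2=O(|y|)$ for $k\ge1$, and the coverage probability is
$$J_2(y,\tau)+O(y^2m^{-1}+|y|\eta m^{-1/2}+\eta^2).\tag{5.10}$$

Setting $y=0$ gives all the upper bounds in Theorem 2.1, except the one-sided bound in $\mathcal P_1$ and $\mathcal P_2$. To obtain that bound we add just enough noise to bring the variance up to a known level. Choose $x'$ with $|x'-x|=4h$. Compute $V'$ in the same way as $V$, but from the blocks whose boxes meet the ball of radius $h$ about $x'$, using equal weights whose squares sum to $1$. Then $V'$ is independent of $(S,V,D)$. In $\mathcal P_2$,
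$$EV'=\tau+O(h^\varepsilon+\eta^2),\qquad E|V'-EV'|^{q/2}=O(m^{-q/4}).$$
By (4.1), $|V'-\tau|\le\rho/4$ except with probability $O(\rho^R)$.

Condition on $V'$. Take $W=V'+\rho$, take $c$ to be the constant $c_0(W)$, and put $\psi(v)=\rho\psi_0\{(W-v)/\rho\}$. If $|V'-\tau|\le\rho/4$, then
$$J(y,v)=F\{y-c_0(W);W\}\qquad\text{for $v$ near $\tau$.}$$
This does not depend on $v$, so both correction terms in (4.5) vanish, and the coverage probability of $E\hat g$ is $\alpha+O(\eta^2)$. Since $W-\tau$ and $\psi(V)$ tend to zero in probability, (4.4) shows that the interval is regular in $\mathcal P_2$.

We turn to Theorem 3.1. Taylor's theorem and (3.1) give $\Delta\le Cm^{1/2}h^s$. For the reverse inequality, let $g_0$ be smooth and compactly supported, with $0\le g_0\le1$, $g_0(0)=0$, and $g_0=1$ at distances between $\epsilon$ and $1$ from the origin. By (a) and (b),
$$\sum l_ig_0\{(x_i-x)/h\}\ge1-C\epsilon^d\ge\tfrac12\tag{5.11}$$
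for small fixed $\epsilon$. A fixed multiple of $h^sg_0\{(\cdot-x)/h\}$ lies in $\mathcal G$. Hence $\Delta\asymp m^{1/2}h^s$, and in particular $\eta=o(\Delta)$.

When $\theta=g(x)$ we have $|y|\le\Delta$, and (5.9) and (5.10) become
$$\alpha-\phi(z)\tau^{-1/2}y+o(\Delta)\qquad\text{and}\qquad\alpha-z\phi(z)\tau^{-1}y^2+o(\Delta^2).$$
As $\tau\ge1$, the first formula gives the one-sided bound. The second is uniform over levels near $\alpha$, and so constructing the interval at level $\alpha+\frac12z\phi(z)\Delta^2$ gives the two-sided bound. □

The lower bounds share some notation. Fix a regular sequence of intervals, and let $\chi(Y)$ be the conditional probability, given the data, that the interval contains $0$. Let $A$ be $(-\infty,z)$ in the one-sided case and $(-z,z)$ in the two-sided case. Consider any sequence of distributions in the model for which $g\equiv0$ and $w\cdot Y$ has a uniformly bounded density. Regularity implies that
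$$\chi(Y)-1_A(w\cdot Y/\tau^{1/2})\to0\quad\text{in }L^2 .\tag{5.12}$$

Let $\omega$ be a standard normal $n$-vector. For vectors $\mu$ and $\sigma$, with all $\sigma_i\ge1$, put
$$\pi(\mu,\sigma)=E\chi(\mu_1+\sigma_1\omega_1,\dots,\mu_n+\sigma_n\omega_n).$$
We omit $\sigma$ when all $\sigma_i=1$. Differentiating the normal density shows that the first three derivatives of $\pi$ with respect to $\mu$, in unit directions, are bounded by an absolute constant.

**Proof of the lower bounds in Theorem 2.1.** Put $\eta_0=c_1n^{-s/d}$. All mean vectors below have entries bounded by $C\eta_0$, with $C$ not depending on $c_1$. If $c_1>0$ is small, each is the vector of values of a member of $\mathcal G$, namely a sum of disjoint smooth bumps centred at the design points.

*The term $n^{-2s/d}$.* It suffices to treat $\mathcal P_1$. Let $\xi_1,\dots,\xi_n$ be independent random signs, independent of $\omega$. Put
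$$Y=\eta_0\xi+\omega,\qquad\zeta=w\cdot\xi,\qquad Z=w\cdot\omega,$$
and note that $|\zeta w_i|\le C$. The law of $Y$ belongs to $\mathcal P_1$, with $g\equiv0$. For each fixed $\xi$, the model with mean $\eta_0(\xi-\zeta w)$ and standard normal errors also belongs to $\mathcal P_1$. In both cases $E\hat g=0$. Therefore $2\mathcal E_n$ bounds the absolute value of
$$E\{\pi(\eta_0\xi-\eta_0\zeta w)-\pi(\eta_0\xi)\}=-\eta_0E\{\chi(Y)\zeta Z\}+\tfrac12\eta_0^2E\{\chi(Y)\zeta^2(Z^2-1)\}+O(\eta_0^3).\tag{5.13}$$

Now $Z=w\cdot Y-\eta_0\zeta$ and $E(\xi_i\mid Y)=\tanh(\eta_0Y_i)$. The variables $\tanh(\eta_0Y_i)-\eta_0Y_i$ are independent and symmetric, with $L^2$ norms $O(\eta_0^3)$. Thus $E(\zeta\mid Y)=\eta_0\,w\cdot Y+O(\eta_0^3)$ in $L^2$, and (5.13) equals
$$\eta_0^2\,E\big[\chi(Y)\{-(w\cdot Y)^2+\zeta^2+\tfrac12\zeta^2(Z^2-1)\}\big]+O(\eta_0^3).$$
By (5.12) we may replace $\chi(Y)$ by $1_A(Z)$, and $w\cdot Y$ by $Z$, with error $o(\eta_0^2)$. Since $\zeta$ is independent of $Z$ and $E\zeta^2=1$, the result is
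$$\tfrac12\eta_0^2E\{1_A(Z)(1-Z^2)\}+o(\eta_0^2).$$
The last expectation is $z\phi(z)$ in the one-sided case and $2z\phi(z)$ in the two-sided case. Hence
$$\mathcal E_n\ge\{\tfrac14z\phi(z)+o(1)\}\,\eta_0^2 .\tag{5.14}$$

*The term $n^{-s/d}m^{-1/2}$.* Consider one-sided intervals in $\mathcal P_3$. We shall show that a small coverage error prevents the slope of the power function from changing with the variance, whereas regularity requires it to change.

Choose $c_2>0$ so small that $I=\{i:|w_i|\ge c_2m^{-1/2}\}$ satisfies $\sum_Iw_i^2\ge\frac12$. For $\frac14\le p\le\frac34$, let $\xi_i$, $i\in I$, now be independent Bernoulli$(p)$ variables, independent of $\omega$. For $i\in I$ put
$$\delta_i=\frac{\eta_0(\xi_i-p)}{m^{1/2}w_i},\qquad\sigma_i^2=1+\xi_i,$$
and put $\delta_i=0$, $\sigma_i=1$ otherwise. Define $\zeta=m^{-1/2}\sum_I(\xi_i-p)$. Then $w\cdot\delta=\eta_0\zeta$, $E\zeta^2\le C$ and $|\zeta w_i|\le C$.

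The variables $Y_i=\delta_i+\sigma_i\omega_i$ are independent with zero mean, so their law belongs to $\mathcal P_3$, with $g\equiv0$. For each fixed $\xi$, the normal model with mean $\delta-\eta_0\zeta w$ and variances $\sigma_i^2$ also belongs to $\mathcal P_3$. In both cases $E\hat g=0$. Writing $\pi_w$ for the derivative of $\pi$ in the direction $w$, we deduce that
$$\eta_0\,|E_p\{\zeta\pi_w(\delta,\sigma)\}|\le2\mathcal E_n+C\eta_0^2 .\tag{5.15}$$

Define $\Gamma(p)=E_p\pi_w(\delta,\sigma)$. Both the law of $\xi$ and the vector $\delta$ depend on $p$, and $\partial\delta/\partial p$ has Euclidean norm $O(\eta_0m^{1/2})$. Therefore
$$\Gamma'(p)=\frac{m^{1/2}}{p(1-p)}E_p\{\zeta\pi_w(\delta,\sigma)\}+O(\eta_0m^{1/2}),$$
and (5.15) gives
$$|\Gamma(\tfrac34)-\Gamma(\tfrac14)|\le Cm^{1/2}(\mathcal E_n/\eta_0+\eta_0).\tag{5.16}$$

On the other hand, $\Gamma(p)=E_p\{\chi(Y)Z_1\}$, where $Z_1=\sum w_i\omega_i/\sigma_i$ and $EZ_1^2\le1$. Put $Z_2=\sum w_i\sigma_i\omega_i=w\cdot Y-\eta_0\zeta$. Given $\xi$, the pair $(Z_1,Z_2)$ is normal with covariance $1$, and $Z_2$ has variance $\tau_\xi=\sum w_i^2\sigma_i^2$. Let $\tau_p=1+p\sum_Iw_i^2$. Then $\tau_\xi-\tau_p\to0$ in probability, and $\operatorname{var}(w\cdot Y)-\tau_p\to0$. By (5.12),
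$$\Gamma(p)=E_p\big[Z_1\,1\{Z_2<z\tau_\xi^{1/2}\}\big]+o(1)=-\phi(z)\tau_p^{-1/2}+o(1).$$
The left-hand side of (5.16) is therefore bounded away from zero. It follows that $\eta_0m^{-1/2}\le C(\mathcal E_n+\eta_0^2)$ for large $n$. Together with (5.14), this gives $\eta_0^2+\eta_0m^{-1/2}\le C\mathcal E_n$. □

**Proof of the lower bounds in Theorem 3.1.** It suffices to use standard normal errors. Move the origin to $x$ and fix a small $\epsilon>0$. Choose $g\in\mathcal G$ with bias at least $(1-\epsilon)\beta\Delta$. By (3.1) we may subtract its Taylor polynomial at $0$, after which $|\partial^\nu g(y)|\le C|y|^{s-|\nu|}$ for $|\nu|\le s_0$.

We first localize $g$. Put $k(y)=k_0\{\epsilon\log(|y|/h)\}$, where $k_0$ is smooth and nonincreasing, equals $1$ on $(-\infty,0]$ and vanishes on $[1,\infty)$. Then $|\partial^\nu k(y)|\le C\epsilon|y|^{-|\nu|}$ for $1\le|\nu|\le s_0+1$.

Let $|\nu|=s_0$. By Leibniz's rule, $\partial^\nu(kg)-k\,\partial^\nu g$ is bounded by $C\epsilon|y|^{s_1}$, and its gradient by $C\epsilon|y|^{s_1-1}$. Its Hölder constant with exponent $s_1$ is therefore at most $C\epsilon$. For $|y'|\le|y|$, the values of $k\,\partial^\nu g$ at $y$ and $y'$ differ by at most
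$$M|y-y'|^{s_1}+C\epsilon|y'|^{s_1}\log(|y|/|y'|)\le(M+C\epsilon)|y-y'|^{s_1}.$$
Thus $kg/(1+C\epsilon)$ lies in $\mathcal G$. It vanishes at $0$ and outside the ball of radius $e^{1/\epsilon}h$. Its vector $\mu$ of values at the design points satisfies
$$w\cdot\mu\ge(1-C\epsilon)\Delta,\qquad|\mu|\le C_\epsilon\Delta .$$

The target is $0$ under each of the means $0$, $\mu$ and $-\mu$. Expand $\pi$ about $0$, and use (5.12) to evaluate the derivatives there. This gives
$$\pi(\mu)-\pi(-\mu)=2(w\cdot\mu)\,E\{Z1_A(Z)\}+o(\Delta),$$
$$\pi(\mu)+\pi(-\mu)-2\pi(0)=(w\cdot\mu)^2E\{(Z^2-1)1_A(Z)\}+o(\Delta^2).$$
The left-hand sides are at most $2\mathcal E_n$ and $4\mathcal E_n$ in absolute value. In the one-sided case $E\{Z1_A(Z)\}=-\phi(z)$, and in the two-sided case $E\{(Z^2-1)1_A(Z)\}=-2z\phi(z)$. Letting $n\to\infty$ and then $\epsilon\to0$ completes the proof. □

If the function constructed at (5.11) is used in place of $kg$, the last paragraph gives lower bounds of order $m^{1/2}h^s$ and $mh^{2s}$ without (3.1), as asserted in Section 3.

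It remains to remove the external randomization under (2.1). Our intervals use only observations within distance $6h$ of $x$. Replace $U$ by the fractional part $U'$ of the sum of all the other observations, of which there are at least $n/2$. Then
$$|E\exp(2\pi\mathrm ikU')|\le(1-B^{-1})^{n/2}\qquad\text{for every integer }k\ne0 .$$
The Erdős–Turán inequality [4] states that, for every integer $K\ge1$,
$$\sup_{0\le u\le1}|P(U'\le u)-u|\le C\Big\{K^{-1}+\sum_{k=1}^Kk^{-1}|E\exp(2\pi\mathrm ikU')|\Big\}.$$
With $K=2^n$, the right-hand side is exponentially small in $n$. Given the observations within $6h$ of $x$, each endpoint is a monotone function of $U$. The replacement therefore preserves regularity and changes coverage probabilities by exponentially small amounts. The lower bounds are unaffected, because every error distribution used in their proofs has a standard normal convolution factor and so satisfies (2.1).
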